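# An Exact Sampler with Optimal Query Cost for Unidimensional Monotone Item Response Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of sampling from the posterior of ability when nothing is assumed about the prior and the $n$ item response functions are only assumed to be monotone. Cost is the number of evaluations of these functions, of the prior distribution function and of their inverses, averaged over responses generated by the model. For a bounded number of response categories, a sum-matched sampler produces an exact, independent draw at cost $O(n\log n)$, uniformly over all such models. No algorithm that is exact for all of them has a smaller order of cost. If an average total variation error $\varepsilon\le 1/4$ is allowed, the optimal order is $n\log(2+\min\{n,\log(1/\varepsilon)\})$.

## 1. Introduction

A plausible value for a student with binary responses $\mathbf x$ is a draw from

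$$
\pi(d\eta\mid\mathbf x)\;\propto\;\prod_{i=1}^n F_i(\eta)^{x_i}\bigl(1-F_i(\eta)\bigr)^{1-x_i}\,F_0(d\eta), \tag{1}
$$

where $F_0$ is the prior and $F_i$ is the response function of item $i$. Many full conditionals in item response theory (IRT) have the same form.

Marsman, Maris, Bechger and Glas (2015) proposed to simulate one auxiliary variable per item and to use the order statistic that matches the observed sum score as a Metropolis-Hastings proposal. Bechger, Maris and Marsman (2018) argued that, for long tests, a posterior draw then costs about as much as one simulated response pattern. They also observed that their lemmas hold for any monotone IRT model. What they prove is that the proposal converges to the true ability. This does not bound the cost of a draw, because the posterior contracts as well.

Their work raises the question answered here: *what does a draw from (1) cost if monotonicity is all we know?* The difficulty is that (1) can be rough and multimodal. Multiple modes already occur in the three-parameter logistic model (Yen, Burket, & Sykes, 1991).

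We count *calls*. A call evaluates one response function, the prior distribution function, or one of their inverses, so a binary response pattern can be simulated with $n+1$ calls. Costs and errors are averaged over responses generated by the model. We prove three results.

1. There is an exact sampler that uses $O(n\log n)$ calls, with an absolute constant, for every prior and all monotone response functions. With total variation error $\varepsilon$, it uses $O(n\Lambda)$ calls, where
$$
\Lambda=\Lambda(n,\varepsilon)=\log\bigl(2+\min\{n,\log(1/\varepsilon)\}\bigr).
$$
Items scored $0,\dots,m$ cost an extra factor $m^2$. The number of arithmetic operations is larger by one logarithmic factor (Theorem 1).
2. For $n\ge64$ and $0\le\varepsilon\le1/4$, every algorithm with error at most $\varepsilon$ on all monotone models needs order $n\Lambda$ calls on some of them (Theorem 2).
3. A rejection envelope that is justified by monotonicity alone needs order $n^{3/2}$ calls to reach a constant acceptance rate, even for equivalent Rasch items (Proposition 1).

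Thus a draw of any fixed accuracy costs a bounded number of response patterns, and an exact draw costs order $\log n$ of them. We begin with a lemma, derive the algorithm from it, and then study its efficiency.

## 2. A Lemma

We treat binary and ordered polytomous items together. A *monotone model* consists of a prior $F_0$ and non-decreasing, right-continuous functions

$$
F_{ic}(\eta)=P(X_i\ge c\mid\eta),\qquad i=1,\dots,n,\quad c=1,\dots,m,
$$

with responses that are independent given $\eta$. We put $F_{i0}=1$ and $F_{i,m+1}=0$. The class contains the graded response and partial credit models (Hemker, Sijtsma, Molenaar, & Junker, 1997).

For one of these functions $F$, a call returns either $F(\eta)$ with its left limit, or $F^{-1}(u)=\inf\{\eta:F(\eta)\ge u\}$. Real arithmetic, logarithms, comparisons and uniform random numbers count as unit operations. Appendix A shows that we may take $F_0$ and all $F_{ic}$, $1\le c\le m$, to be continuous distribution functions on $[0,1]$. We do so from now on. The letter $C$ denotes absolute constants.

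A response is simulated by drawing a uniform variable $U_i$ and counting the $c\geq1$ with $U_i\le F_{ic}(\eta)$. The result equals $x_i$ when $U_i$ lies in

$$
S_i(\eta)=\bigl(F_{i,x_i+1}(\eta),\,F_{i,x_i}(\eta)\bigr].
$$

Let $g_i(\eta)$ be the length of this interval. The likelihood is $L=\prod_i g_i$, and the marginal probability of the pattern is $p(\mathbf x)=\int L\,dF_0$. When $p(\mathbf x)>0$, the posterior is $\pi=LF_0/p(\mathbf x)$.

For an interval $J$ of abilities with endpoints $a\le b$, define

$$
S^-_{iJ}=\bigl(F_{i,x_i+1}(b),F_{i,x_i}(a)\bigr],\qquad
S^+_{iJ}=\bigl(F_{i,x_i+1}(a),F_{i,x_i}(b)\bigr].
$$

The first may be empty. Then $S^-_{iJ}\subseteq S_i(\eta)\subseteq S^+_{iJ}$ for all $\eta\in J$. Write $\ell_{iJ}\le h_{iJ}$ for the two lengths, and put

$$
\Delta_{iJ}=h_{iJ}-\ell_{iJ},\qquad d_{iJ}=\Delta_{iJ}/h_{iJ},
$$

with $0/0=0$. Neither $\Delta_{iJ}$ nor $d_{iJ}$ decreases when $J$ is enlarged.

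Partition $(0,1]$ into finitely many intervals $J$, called *blocks*, and give each a number $\kappa_J>0$. Independently for each item and block, let $\mathcal D_{iJ}$ be a Poisson process on $S^+_{iJ}\setminus S^-_{iJ}$ with intensity $\kappa_J/h_{iJ}$. We call its points *decoys*. Their expected number is $\kappa_Jd_{iJ}$. For $\eta\in J$, define

$$
\hat g_i(\eta;\mathcal D)=\ell_{iJ}+\frac{h_{iJ}}{\kappa_J}\,\#\bigl(\mathcal D_{iJ}\cap S_i(\eta)\bigr),\qquad
\hat L(\eta;\mathcal D)=\prod_i\hat g_i(\eta;\mathcal D).
$$

Note that $\hat L(\eta;\mathcal D)>0$ implies $L(\eta)>0$.

Finally, let $V_1,\dots,V_n$ be independent uniform variables. For $\eta\in J$ with $L(\eta)>0$, form $\mathcal D^\eta$ as follows. For each $i$ with $V_i< 1-\ell_{iJ}/g_i(\eta)$, add to $\mathcal D_{iJ}$ one independent uniform point of $S_i(\eta)\setminus S^-_{iJ}$.

**Lemma 1.** *If $L(\eta)>0$, then for every measurable $\varphi\ge0$,*

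$$
E\bigl[\hat L(\eta;\mathcal D)\,\varphi(\mathcal D)\bigr]=L(\eta)\,E\,\varphi(\mathcal D^\eta). \tag{2}
$$

*Consequently, if $\eta\sim\pi$, then $\int\hat L(\cdot\,;\mathcal D^\eta)\,dF_0>0$ almost surely, and a draw from the distribution proportional to $\hat L(\cdot\,;\mathcal D^\eta)F_0$ again has law $\pi$.*

*Proof.* The Mecke equation (Last & Penrose, 2017, Theorem 4.1) states that

$$
E\sum_{u\in\mathcal P}\psi(u,\mathcal P)=\int E\psi(u,\mathcal P\cup\{u\})\,\lambda(du)
$$

for $\psi\geq 0$ and a Poisson process $\mathcal P$ with diffuse intensity $\lambda$. For one item it gives

$$
E[\hat g_i(\eta;\mathcal D)\varphi(\mathcal D_{iJ})]
=\ell_{iJ}E\varphi(\mathcal D_{iJ})+\int_{S_i(\eta)\setminus S^-_{iJ}}E\varphi(\mathcal D_{iJ}\cup\{u\})\,du
=g_i(\eta)E\varphi(\mathcal D^\eta_{iJ}).
$$

Independence gives (2). Hence, for $\eta\sim\pi$, the pair $(\eta,\mathcal D^\eta)$ has joint law $\hat L(\eta;\mathcal D)F_0(d\eta)P(d\mathcal D)/p(\mathbf x)$. The new draw comes from the conditional law of the first component given the second. $\square$

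Ordinary data augmentation (Albert, 1992) conditions on one latent variable per item, and these variables confine the next ability to a short interval. In Lemma 1 the latent variables are hidden among decoys, so they reveal much less about the current ability.

## 3. About the Algorithm

We first obtain an exact sampler for any choice of blocks. We then use sum matching to choose blocks that make it fast.

### 3.1 Sampling with Given Blocks

For $\xi\in J$, put

$$
\bar L(\xi)=\prod_i\Bigl(\hat g_i(\xi;\mathcal D)+\frac{h_{iJ}}{\kappa_J}\mathbf 1\{V_i< d_{iJ}\}\Bigr).
$$

Since $1-\ell_{iJ}/g_i(\eta)\le d_{iJ}$ for $\eta\in J$, we have

$$
\hat L(\xi;\mathcal D)\le\hat L(\xi;\mathcal D^\eta)\le\bar L(\xi). \tag{3}
$$

The outer terms do not depend on $\eta$. The update of Lemma 1 can therefore sometimes be completed without looking at the current ability.

> **Algorithm 1: One round, from the current ability $\eta$**
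>
> 1. Draw $\mathcal D$ and $V_1,\dots,V_n$.
> 2. Draw $\xi$ from the distribution proportional to $\bar LF_0$, and a uniform variable $U$.
> 3. If $U\bar L(\xi)<\hat L(\xi;\mathcal D)$, move to $\xi$ and declare a *regeneration*.
> 4. Otherwise, form $\mathcal D^\eta$. If $U\bar L(\xi)<\hat L(\xi;\mathcal D^\eta)$, move to $\xi$. If not, move to a new draw from the distribution proportional to $\hat L(\cdot\,;\mathcal D^\eta)F_0$.
>
> If a measure to be sampled has mass zero, end the round and stay at $\eta$.

> **Algorithm 2: The decoy sampler**
>
> 1. Repeat steps 1–3 of Algorithm 1 until a regeneration occurs.
> 2. From that state, run full rounds until the next regeneration.
> 3. Return the state held just before this second regeneration.

The speed of the sampler is governed by a slightly inflated likelihood:

$$
L^+(\eta;\mathbf x)=\prod_i\Bigl(g_i(\eta)+\frac{2\Delta_{iJ}}{\kappa_J}\Bigr)\quad(\eta\in J),\qquad
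p^+(\mathbf x)=\int L^+\,dF_0 .
$$

**Lemma 2.** *For any blocks, any $\kappa_J>0$ and any $\mathbf x$ with $p(\mathbf x)>0$, Algorithm 2 returns an exact draw from $\pi$. Its expected number of rounds is at most $2p^+(\mathbf x)/p(\mathbf x)$.*

*Proof.* The probability $r$ of a regeneration does not depend on the current state. With $\bar p(\mathcal D,V)=\int\bar L\,dF_0$, Lemma 1 gives

$$
r=E\,\frac{\int\hat L(\zeta;\mathcal D)F_0(d\zeta)}{\bar p(\mathcal D,V)}
=\int L(\zeta)\,E\,\frac1{\bar p(\mathcal D^\zeta,V)}\,F_0(d\zeta).
$$

Here $\mathcal D^\zeta$ is formed with uniform variables independent of $V$. The last denominator is almost surely positive for $\pi$-almost every $\zeta$.

Consider $\bar L(\xi)$ computed from $(\mathcal D^\zeta,V)$, with $\xi\in J$. Its factors are independent. In factor $i$, the term $\hat g_i(\xi;\mathcal D)$ has mean $g_i(\xi)$. The added point and the indicator each contribute $h_{iJ}/\kappa_J$ with probability at most $d_{iJ}$. Thus $E\bar p(\mathcal D^\zeta,V)\le p^+(\mathbf x)$, and Jensen's inequality yields

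$$
r\ge p(\mathbf x)/p^+(\mathbf x)>0.
$$

The expected number of rounds is $2/r$.

By (3), a round makes one rejection-sampling attempt at $\hat L(\cdot\,;\mathcal D^\eta)F_0$ and draws from that distribution directly if the attempt fails. It therefore preserves $\pi$, by Lemma 1. Let $\nu$ be the law of $\xi$ given a regeneration, and $R$ the transition kernel given no regeneration. Invariance reads $\pi=r\nu+(1-r)\pi R$. Iterating,

$$
\pi=\sum_{t\ge0}r(1-r)^t\,\nu R^t .
$$

This is the law of the output of Algorithm 2. $\square$

**Example.** Take binary items with $F_i(\eta)=\eta$. These are equivalent Rasch items on a transformed ability scale. On a block of length $n^{-1/2}$ around $1/2$, we have $d_{iJ}\approx2n^{-1/2}$. With $\kappa_J=\sqrt n$ there are about two decoys per item, and $L^+/L\approx(1+4/n)^n$ stays bounded. In contrast, the obvious envelope $\prod_ih_{iJ}$ exceeds $L(1/2)$ by a factor of order $e^{\sqrt n}$.

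### 3.2 Sum-Matched Blocks

Covering the whole scale with blocks as short as in the example would cost order $n^{3/2}$ calls. The sum score $x_+$ tells us where short blocks are needed. Let

$$
T(\eta)=\sum_{i=1}^n\sum_{c=1}^mF_{ic}(\eta)=E(X_+\mid\eta),\qquad w=8m\sqrt n .
$$

For $j=0,1,\dots$, define the targets $r_j^\pm=x_+\pm2^jw$. We assign a cut point $z_j^\pm$ to each. It is $0$ if the target is at most $0$, and $1$ if the target is at least $mn$. Otherwise it is any point with

$$
|T(z_j^\pm)-r_j^\pm|\le 2^jw/4. \tag{4}
$$

The block of *level* $0$ is $(z_0^-,z_0^+]$. The blocks of level $j\ge1$ are $(z_j^-,z_{j-1}^-]$ and $(z_{j-1}^+,z_j^+]$. Empty blocks are dropped. On level $j$ we use

$$
\kappa_j=30\cdot2^{-j}w .
$$

We call this a *sum-matched partition*. By (4), every $\eta$ in a block of level $j$ satisfies

$$
|T(\eta)-x_+|\le\tfrac54\,2^jw,\qquad\text{and}\qquad |T(\eta)-x_+|\ge\tfrac38\,2^jw\quad\text{if }j\ge1. \tag{5}
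$$

A non-empty block of level $j\ge1$ requires $2^{j-1}w<mn$. Hence all levels satisfy $2^j\le\sqrt n$, and $\kappa_j\ge2$.

The cut points are found with the order statistics of Marsman et al. (2015).

> **Algorithm 3: Sum-matched cut points**
>
> 1. Draw independent uniform variables $U_i$ and put $Z_{ic}=F_{ic}^{-1}(U_i)$ for $1\le c\le m$.
> 2. For each target $r_j^\pm\in(0,mn)$, let $z_j^\pm$ be the $\lceil r_j^\pm\rceil$th smallest of the $Z_{ic}$.
> 3. Evaluate $T$ at these points. If (4) fails for one of them, start again.

**Lemma 3.** *Each attempt of Algorithm 3 succeeds with probability at least $2/3$.*

*Proof.* The count $N(\eta)=\#\{(i,c):Z_{ic}\le\eta\}$ is a simulated sum score. It has mean $T(\eta)$ and variance at most $nm^2/4$. Fix a target $r$ with index $j$ and cut point $z$, and put $t=2^jw/4$.

If $T(z)>r+t$, then $N(\eta)<r$ at a fixed point $\eta$ with $T(\eta)=r+t$. If $T(z)<r-t$, then $N(\eta)\ge r$ at a fixed point with $T(\eta)=r-t$. By Chebyshev's inequality, each event has probability at most $4^{-j}/16$. There are at most four such events for each $j$, and $\sum_j4^{-j}/4=1/3$. $\square$

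### 3.3 Computational Complexity

Suppose that there are $b$ blocks. Algorithm 3 uses $O(mnb)$ calls on average and supplies all the $\ell_{iJ}$ and $h_{iJ}$.

A point $u$ belongs to $S_i(\xi)$ exactly when

$$
F_{i,x_i}^{-1}(u)\le\xi<F_{i,x_i+1}^{-1}(u).
$$

The first condition is omitted if $x_i=0$, and the second if $x_i=m$. In a round with $M$ decoys, the functions in (3) are therefore step functions with $O(nb+M)$ steps.

We sort their breakpoints and call $F_0$ at each. We then sweep through each block, keeping the number of zero factors and the product of the others. A draw consists of choosing a step and calling $F_0^{-1}$. Whatever the current state, a round takes $O(nb+M)$ calls and $O((nb+M)\log(2+nb+M))$ operations. Put

$$
\mu(\mathbf x)=nb+EM=nb+\sum_J\kappa_J\sum_id_{iJ}.
$$

By Wald's identity and Lemma 2, the expected number of calls made by Algorithm 2 is at most

$$
C\,\mu(\mathbf x)\,p^+(\mathbf x)/p(\mathbf x). \tag{6}
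$$

Since $M$ is Poisson and $\mu(\mathbf x)$ is bounded by a polynomial in $mn$, the corresponding bound for operations is larger by a factor $O(\log(2mn))$.

## 4. Efficiency when $n$ Increases

The *cost* of an algorithm on a model is its expected number of calls when $\mathbf x$ is drawn from $p$. Its *error* is the total variation distance between its output law and $\pi(\cdot\mid\mathbf x)$, averaged in the same way. Error zero means exactness for every pattern of positive probability.

### 4.1 The Cost of the Algorithm

When (6) is averaged over patterns, the denominator $p(\mathbf x)$ cancels. What remains can be bounded for one ability at a time, which is why the prior plays no role. Put

$$
\beta_0=e^{2/3},\qquad \beta_j=2e^{-4^j}\quad(j\ge1),\qquad\text{so that}\quad\sum_j\beta_j<2 .
$$

**Lemma 4.** *Choose any sum-matched partition for each pattern, and fix $\eta$. Let $\mathcal X_j$ be the set of patterns for which $\eta$ lies in a block of level $j$. Let $D_l(\mathbf x)$ be the expected number of decoys in the blocks of level $l$. For all $j,l\ge0$,*

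$$
\sum_{\mathbf x\in\mathcal X_j}L^+(\eta;\mathbf x)\le\beta_j,\qquad
\sum_{\mathbf x\in\mathcal X_j}L^+(\eta;\mathbf x)D_l(\mathbf x)\le Cm^2n\,2^j\beta_j .
$$

*Proof.* We may assume that $\mathcal X_j$ is not empty, so that $2^j\le\sqrt n$. We first replace the blocks by intervals that do not depend on the pattern. Let

$$
I_k=\{\xi:|T(\xi)-T(\eta)|\le\tfrac52\,2^kw\}.
$$

If $\mathbf x\in\mathcal X_j$, then by (5) its blocks of level $l$ lie in $I_{\max(j,l)}$.

Let $\delta_{ik}(c)$ be the value of $\Delta_{iI_k}$ when $x_i=c$. It is at most the sum of the increments of $F_{ic}$ and $F_{i,c+1}$ over $I_k$. Since $T$ increases by at most $5\cdot2^kw$ over $I_k$,

$$
\sum_i\sum_{c=0}^m\delta_{ik}(c)\le10\cdot2^kw. \tag{7}
$$

Put $u_i(c)=P(X_i=c\mid\eta)+2\delta_{ij}(c)/\kappa_j$. Then $L^+(\eta;\mathbf x)\le\prod_iu_i(x_i)$ on $\mathcal X_j$. Define

$$
M_i(\lambda)=\sum_cu_i(c)\,e^{\lambda(c-E(X_i\mid\eta))}.
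$$

A centered variable with range of length $m$ has a moment generating function between $1$ and $e^{\lambda^2m^2/8}$ (Hoeffding, 1963). Hence

$$
1\le M_i(\lambda)\le e^{\lambda^2m^2/8}\Bigl(1+e^{|\lambda|m}\frac2{\kappa_j}\sum_c\delta_{ij}(c)\Bigr).
$$

With (7) and the definition of $\kappa_j$, this gives

$$
\sum_{\mathbf x}e^{\lambda(x_+-T(\eta))}\prod_iu_i(x_i)=\prod_iM_i(\lambda)
\le\exp\Bigl(\frac{n\lambda^2m^2}8+\frac23\,e^{|\lambda|m}4^j\Bigr). \tag{8}
$$

For $j=0$, take $\lambda=0$. For $j\ge1$, every $\mathbf x\in\mathcal X_j$ has $|x_+-T(\eta)|\ge3\cdot2^jm\sqrt n$, by (5). Apply (8) with $\lambda=\pm2^j/(m\sqrt n)$, for which $|\lambda|m\le1$. The sum over $\mathcal X_j$ is then at most

$$
2\exp\bigl(4^j(-3+\tfrac18+\tfrac23e)\bigr)\le\beta_j .
$$

This proves the first inequality.

For the second, let $J$ have level $l$ and put $k=\max(j,l)$. We have $d_{iJ}\le d_{iI_k}\le1$ and $g_i(\eta)\le h_{iI_k}$. Therefore

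$$
d_{iJ}\,u_i(x_i)\le\delta_{ik}(x_i)+2\delta_{ij}(x_i)/\kappa_j\le2\delta_{ik}(x_i).
$$

There are at most two blocks of level $l$, so on $\mathcal X_j$,

$$
L^+(\eta;\mathbf x)D_l(\mathbf x)\le4\kappa_l\sum_i\delta_{ik}(x_i)\prod_{s\ne i}u_s(x_s).
$$

Repeat the preceding argument for each term of this sum. The factor $M_i(\lambda)$, which was at least one, is replaced by at most $e\sum_c\delta_{ik}(c)$. By (7), the total is at most

$$
40e\,\kappa_l2^kw\,\beta_j=1200e\,2^{k-l}w^2\beta_j .
$$

Finally, $k-l\le j$ and $w^2=64m^2n$. $\square$

**Theorem 1.** *Consider any monotone model with $n$ items scored $0,\dots,m$.*

*(i) Algorithm 3 followed by Algorithm 2 returns an exact posterior draw for every pattern of positive probability. Averaged over patterns, it takes fewer than four rounds and at most $Cm^2n\log(2+n)$ calls.*

*(ii) For $0<\varepsilon\le1/4$, a truncated version has error at most $\varepsilon$ and cost at most $Cm^2n\Lambda(n,\varepsilon)$.*

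*In both cases the average number of operations satisfies the same bound multiplied by $\log(2mn)$.*

*Proof.* Condition on the uniform variables supplied to Algorithm 3. This fixes a partition for each pattern. By Lemma 3, the cost of Algorithm 3 itself is within the stated bounds. If only levels $0,\dots,k$ are counted in $\mu$, Lemma 4 gives, for all $j$ and $\eta$,

$$
\sum_{\mathbf x\in\mathcal X_j}L^+(\eta;\mathbf x)\mu(\mathbf x)\le Cm^2n(k+1)\,2^j\beta_j. \tag{9}
$$

Sum over $j$ and integrate over the prior to obtain

$$
\sum_{\mathbf x}p^+(\mathbf x)\le\sum_j\beta_j<2,\qquad
\sum_{\mathbf x}p^+(\mathbf x)\mu(\mathbf x)\le Cm^2n(k+1). \tag{10}
$$

Part (i) follows from Lemma 2, (6) and (10), with $k=\lfloor\log_2\sqrt n\rfloor$.

For (ii), use (i) if $\log(1/\varepsilon)\ge n$. Otherwise take the smallest $k\ge0$ with $\sum_{j>k}2^j\beta_j\le\varepsilon/8$. Then $k+1\le C\Lambda$. Compute only the blocks of levels up to $k$, and run Algorithm 2 with the prior restricted to their union $W_{\mathbf x}$. If it has not finished after $t=\lceil16/\varepsilon\rceil$ rounds, return an arbitrary value. For the analysis, complete the partition with any further cut points that satisfy (4).

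Since $L\le L^+$, Lemma 4 shows that the average posterior mass outside $W_{\mathbf x}$ is at most $\varepsilon/8$. Call $\mathbf x$ *bad* if this mass exceeds $1/2$. Bad patterns have total probability at most $\varepsilon/4$.

For any other pattern, the run without a time limit takes at most $4p^+(\mathbf x)/p(\mathbf x)$ rounds on average. By (10) and Markov's inequality, the probability that the pattern is not bad and the run is cut off is at most $8/t\le\varepsilon/2$. The error is thus at most $\varepsilon/8+\varepsilon/4+\varepsilon/2<\varepsilon$.

By (10), patterns that are not bad contribute at most $Cm^2n(k+1)$ to the cost. For a bad pattern, $p(\mathbf x)\le2\int_{W_{\mathbf x}^c}L\,dF_0$. By (9), bad patterns contribute at most

$$
Ct\,m^2n(k+1)\sum_{j>k}2^j\beta_j=O\bigl(m^2n(k+1)\bigr).\qquad\square
$$

The theorem also covers the full conditionals that motivated Bechger et al. (2018).

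**Corollary.** *Consider a model with several real parameters and conditionally independent responses. Fix one parameter, on which $\nu$ responses depend. Suppose that, given the other parameters, the functions $F_{i1},\dots,F_{im}$ of each response are continuous in it and either all non-decreasing or all non-increasing. Suppose that these functions and the conditional prior can be called. If the data come from the model and the Gibbs sampler is in equilibrium, an exact update of this parameter takes $O(m^2\nu\log(2+\nu))$ calls on average.*

*Proof.* In equilibrium, the parameters and the data have their joint law under the model. Condition on the other parameters, reverse the scoring of the non-increasing responses, and apply Theorem 1. $\square$

For example, in equilibrium an exact sweep for the three-parameter logistic model with $N$ students and $n$ items takes $O(Nn\log(2Nn))$ calls on average, for any prior whose conditionals can be called. The corollary does not bound the number of sweeps needed to reach equilibrium.

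### 4.2 A Matching Lower Bound

The algorithm spends order $n$ calls on each level, although the distant levels carry almost no posterior mass. This cannot be avoided in general. A distant region is easier to rule out, but it must be ruled out with greater confidence, and the two effects cancel.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge64$, $m\ge1$ and $0\le\varepsilon\le1/4$. Every adaptive, randomized algorithm with error at most $\varepsilon$ on all monotone models has cost at least $c_0n\Lambda(n,\varepsilon)$ on some monotone model.*

*Proof.* It suffices to treat binary items, since we may take $F_{i1}=\dots=F_{im}$. Appendix B gives the lower bound $n/128$. Let $K$ be the largest integer with

$$
576\cdot16^K\le\min\{n,\log(1/\varepsilon)\}.
$$

We prove the lower bound $Kn/2304$ when $K\ge1$. The two bounds together imply the theorem. We may assume that the algorithm has finite cost on every model.

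*The models.* Take disjoint closed intervals $A_0<A_1<\dots<A_K$ in $(0,1)$. The prior is supported on their union. It gives mass $1/2$ to $A_0$ and at least $2^{-j-1}$ to $A_j$. Put $a_j=4^j/\sqrt n\le1/24$. For signs $b_{ij}\in\{-1,1\}$, let

$$
F_i=\tfrac12\ \text{ on }A_0,\qquad F_i=\tfrac12\bigl(1+a_j(2+b_{ij})\bigr)\ \text{ on }A_j\quad(j\ge1).
$$

At a fixed point between $A_j$ and $A_{j+1}$, for $1\le j<K$, let $F_i=\frac12(1+\frac72a_j)$. Put $F_i(0)=0$ and $F_i(1)=1$, and interpolate linearly. These functions are monotone. The answer to a call depends on at most one sign, and the call determines which one. We reveal that sign to the algorithm. Let $N_j$ be the number of distinct signs revealed among $b_{1j},\dots,b_{nj}$.

Draw the signs uniformly at random. Put $\sigma_i=2x_i-1$ and $y_{ij}=\sigma_ib_{ij}$. The likelihood on $A_j$, divided by that on $A_0$, is

$$
R_j=\prod_i\bigl(1+a_j(2\sigma_i+y_{ij})\bigr).
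$$

Let $\mathrm{err}(\mathbf b,\mathbf x)$ be the total variation error on the given model and pattern. Let $H$ be the event that the output lies in $A_0$.

*The typical case.* Let $P$ be the law obtained by conditioning the true ability to lie in $A_0$. Under $P$, all $\sigma_i$ and $y_{ij}$ are independent fair signs, and $E_P\,\mathrm{err}\le2\varepsilon$. The posterior mass $\pi(A_0)$ has unconditional mean $1/2$, so

$$
E_P\,\pi(A_0)=2E[\pi(A_0)^2]\ge\tfrac12 .
$$

As $K\geq1$ forces $\varepsilon\le1/8$, we obtain $P(H)\ge1/4$.

*The alternatives.* Define $Q_j$ like $P$, except that $y_{1j},\dots,y_{nj}$ have mean $12a_j\le1/2$. Since $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$,

$$
E_{Q_j}R_j^{-1}\le(1-12a_j^2+10a_j^2)^n\le e^{-2\cdot16^j}.
$$

Now $\pi(A_0)\le2^j/R_j$, so $E_{Q_j}\pi(A_0)\le e^{-16^j}$. Moreover,

$$
E_P(dQ_j/dP)^2=(1+144a_j^2)^n\le e^{144\cdot16^j}.
$$

The Cauchy-Schwarz inequality and the choice of $K$ give

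$$
E_{Q_j}\mathrm{err}\le e^{72\cdot16^j}\sqrt{2\varepsilon}\le e^{-16^j}.
$$

Hence $Q_j(H)\le2e^{-16^j}$.

*Counting calls.* We use Lemma 1 of Kaufmann, Cappé and Garivier (2016). Suppose that an algorithm adaptively draws independent observations from several sources and stops almost surely. Let two experiments $P$ and $Q$ differ only in source $j$, whose laws $\rho$ and $\rho'$ are mutually absolutely continuous. If $N_j$ is the number of draws from that source and $H$ is an event determined by the run, then

$$
E_P[N_j]\,\mathrm{KL}(\rho\|\rho')\ge\mathrm{kl}\bigl(P(H),Q(H)\bigr)\ge P(H)\log\frac1{Q(H)}-\log2 .
$$

Here $\mathrm{kl}$ is the Kullback-Leibler divergence between Bernoulli laws.

In our case $\mathbf x$ has the same law in both experiments and is independent of the $y_{ij}$. Each newly revealed $y_{ij}$ is a fresh draw from source $j$, and

$$
\mathrm{KL}(\rho\|\rho')=-\tfrac12\log(1-144a_j^2)\le144\cdot16^j/n .
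$$

Therefore

$$
E_P[N_j]\cdot\frac{144\cdot16^j}n\ \ge\ \frac{16^j-\log2}4-\log2\ \ge\ \frac{16^j}8 .
$$

So $E_PN_j\ge n/1152$ for every $j=1,\dots,K$. The true ability lies in $A_0$ with probability $1/2$. The cost averaged over $\mathbf b$ is thus at least $Kn/2304$, and some $\mathbf b$ has at least this cost. $\square$

### 4.3 Comparison with Rejection from an Envelope

The usual route to exactness is to construct a function that is guaranteed to lie above the likelihood. Monotonicity supplies such a guarantee, but at a much higher cost.

**Proposition 1.** *Let $n$ be even, $F_0(\eta)=F_i(\eta)=\eta$ and $x_+=n/2$. Suppose that $G$ dominates the likelihood of every binary monotone model that agrees with the answers to $q$ calls. Then rejection sampling from $G$ has acceptance probability*

$$
\frac{\int L\,dF_0}{\int G\,dF_0}\le3\exp\Bigl(-\frac{n^{3/2}}{4(n+q)}\Bigr).
$$

The proof is in Appendix C. With $O(n\log n)$ calls, the acceptance probability is at most $\exp(-\Omega(\sqrt n/\log n))$. The decoy sampler escapes this bound because $\bar L$ has to dominate only the conditional likelihoods in (3). It need not dominate $L$.

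## 5. Discussion

For a bounded number of categories, Theorems 1 and 2 give the order of the optimal cost over all unidimensional monotone models, for every error from $0$ to $1/4$. The sum score need not be sufficient, or even efficient. It only has to locate the student's expected score to within order $\sqrt n$, and it does so in every monotone model.

Existing exact methods use additional structure. Adaptive rejection sampling uses log-concavity (Gilks & Wild, 1992). A\* sampling uses guaranteed upper bounds (Maddison, Tarlow, & Minka, 2014). Direct sampling for normal-ogive models uses conjugacy with a normal prior (Li, Gibbons, & Ročková, 2023). For flexible response curves, grid approximations have been used (Duck-Mayr, Garnett, & Montgomery, 2020). The closest complexity result known to us is that of Chewi, Gerber, Lu, Le Gouic and Rigollet (2022). It concerns smooth, strongly log-concave densities on the line, with queries to the whole density.

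Several ingredients of the algorithm come from earlier work.

- The sum-matched order statistics are those of Marsman et al. (2015) and Bechger et al. (2018).
- Lemma 1 is a pseudo-marginal construction (Andrieu & Roberts, 2009). Hiding a retained latent variable among fresh ones is the idea of particle Gibbs (Andrieu, Doucet, & Holenstein, 2010).
- Poisson numbers of auxiliary variables appear in Zhang and De Sa (2019) and Cąkała, Miasojedow and Niemiro (2021).
- The Jensen step in Lemma 2 parallels the minorization argument of Andrieu, Lee and Vihola (2018).
- Algorithm 2 is read-once coupling from the past (Propp & Wilson, 1996; Wilson, 2000), with a coupler of the kind introduced by Murdoch and Green (1998). Lee, Doucet and Łatuszyński (2014) obtain perfect samples from particle Gibbs by another route.

What is added here is the placement of decoys on sum-matched blocks, the cost bound that holds without regularity conditions, and the matching lower bound.

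Bechger et al. (2018) close by suggesting extensions to polytomous items and multi-stage designs. Theorem 1 covers the first. For the second, suppose that routing depends only on earlier responses and that there are $R$ routes of at most $n$ items. The posterior equals that of the fixed test formed by the route taken. The probability of a route and pattern is at most the probability of that pattern in the fixed test. The cost bound of Theorem 1(i) therefore holds with an extra factor $R$.

The results have limitations. The constants are large and have not been optimized, and we report no numerical experiments. The lower bound concerns the whole monotone class, so particular families may be cheaper. The cost bound is an average over responses from the model. Misfitting responses leave the sampler exact but may make it slow, and Appendix B shows that no bound in terms of $n$ can hold for every pattern. It remains open whether the logarithmic factor due to sorting can be removed, and whether a near-linear bound holds for fully adaptive tests.

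## Appendix

### A. Jumps and Asymptotes

Regard each $F_{ic}$ as a distribution function on $[-\infty,\infty]$. Asymptotes other than $0$ and $1$ become atoms at the ends. Replace every point $\eta$ by a segment $\{\eta\}\times[0,2]$, and order the resulting pairs lexicographically.

On the first half of a segment, let all item functions rise linearly from their left limits to their values at $\eta$, while $F_0$ stays at its left limit. On the second half, let $F_0$ rise in the same way. This preserves the ordering $F_{i1}\ge\dots\ge F_{im}$ and the joint law of $\eta$ and the responses.

The mean $\phi$ of the $mn+1$ functions maps the new ordered set monotonically onto $[0,1]$. Each increment of one function is at most $mn+1$ times the increment of $\phi$. Each function is therefore a continuous distribution function of $\phi$.

The algorithms only compare abilities and pass them to calls, so they can work with the pairs and never compute $\phi$. One call in the new model takes at most two calls in the old one. The first coordinate of the output is the required draw.

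### B. Two Elementary Lower Bounds

**The bound $n/128$.** Let the prior give mass $1/2$ to each of two separated intervals $A_0<A_1$ in $(0,1)$. One item $i^*$, chosen uniformly, has response function $0$ on $A_0$ and $1$ on $A_1$. All other items share a fixed response function that equals $1/2$ on both. Then $\mathbf x$ is uniform and independent of $i^*$, and the posterior is concentrated on $A_{x_{i^*}}$. An algorithm with error at most $1/4$ returns a point of that interval with probability at least $3/4$.

Compare its run with a reference run in which every item has the common response function. The runs agree until item $i^*$ is called. The reference run is independent of $i^*$, so this happens within the first $n/16$ calls with probability at most $1/16$. An output that is independent of $i^*$ given $\mathbf x$ is correct with probability at most

$$
\frac{E\max(X_+,n-X_+)}n\le\frac12+\frac1{2\sqrt n}\le\frac9{16}.
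$$

The algorithm therefore makes more than $n/16$ calls with probability at least $\frac34-\frac9{16}-\frac1{16}=\frac18$. Its cost is at least $n/128$ for some $i^*$.

**Averaging over patterns is necessary.** Take two binary items and a prior that gives equal mass to separated intervals $A_1<\dots<A_K$ in $(0,1)$. On $A_j$, put

$$
F_1=K^{2j-2K-2},\qquad F_2=1-K^{-2j}.
$$

Multiply $F_1$ by $K$ on one unknown interval. Interpolate through fixed intermediate values, as in the proof of Theorem 2. For the pattern $(1,0)$, the unknown interval has posterior mass $K/(2K-1)>1/2$. Each call tests at most one interval. An exact algorithm thus needs order $K$ calls on this pattern for some choice of the interval, and $K$ is arbitrary.

### C. Proof of Proposition 1

A call to item $i$ fixes one point on the graph of $F_i$. Any continuous, strictly increasing distribution function through these points gives the same answers. Let $q_i$ be the number of calls to item $i$, and regard $0$ and $1$ as fixed points too.

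For an ability $\eta$ that is not fixed for any item, let $e_i(\eta)$ be the distance to the nearest fixed point of item $i$. Take it on the right if $x_i=1$ and on the left if $x_i=0$. A model that agrees with the answers can make factor $i$ arbitrarily close to $g_i(\eta)+e_i(\eta)$, for all $i$ at once. Since $g_i\le1$ and $e_i\le1$,

$$
G(\eta)\ge L(\eta)\prod_i(1+e_i(\eta))\ge L(\eta)\exp\Bigl(\frac12\sum_ie_i(\eta)\Bigr).
$$

Let $J$ be the interval of length $n^{-1/2}$ centered at $1/2$. The points of item $i$ cut $J$ into at most $q_i+1$ pieces. The mean of $e_i$ over $J$ is therefore at least $n^{-1/2}/(2(q_i+1))$. Also, $\sum_i(q_i+1)^{-1}\ge n^2/(n+q)$.

Finally, $L(\frac12+t)=2^{-n}(1-4t^2)^{n/2}$. This is at least $2^{-n-1}$ on $J$, and its integral over $[0,1]$ is at most $2^{-n}\sqrt{\pi/(2n)}$. Jensen's inequality on $J$ gives

$$
\int G\,dF_0\ge2^{-n-1}n^{-1/2}\exp\Bigl(\frac{n^{3/2}}{4(n+q)}\Bigr).
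$$

The claim follows because $\sqrt{2\pi}<3$. $\square$
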